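# A Short Convergence Proof for Nesterov's Scheme with Event-Triggered Communication

Claude

*Autonomous unpublished manuscript*

**Abstract** Meinel, Ulbrich and Albrecht proved that Nesterov's scheme keeps its rate $O(1/k^2)$ under event-triggered communication with geometrically decreasing thresholds. Their objective is convex with Lipschitz continuous gradient, and their feasible set is a product of compact convex sets. We prove this theorem by adding three elementary inequalities and summing over the iterations. The constant in the communication term improves from 6 to 4. A second substitution in the same sum gives their $O(1/\epsilon)$ result for the distributed proximal center algorithm, under their assumption that the radius of the dual box exceeds the norm of an optimal multiplier.

**Keywords** distributed optimization · convex optimization · event-triggered communication · accelerated gradient method · dual decomposition

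## 1 Introduction

**Motivation.** Under event-triggered communication, an agent transmits its block of the decision variable only when that block has moved by more than a threshold. Gradients are therefore computed from outdated data. Meinel, Ulbrich and Albrecht [7] built this rule into Nesterov's scheme [10] and obtained the distributed Nesterov algorithm with event-triggered communication (DNA-EC). Their main theorem [7, Theorem 2.2.8] says that the accelerated rate survives on a compact feasible set if the thresholds decrease geometrically. They also derive accuracy estimates [7, Theorem 3.3.7] for an event-triggered version (DPCA-EC) of the proximal center algorithm of Necoara and Suykens [9].

The only proofs of these two theorems that we know are those in [7]. They attach the outdated gradient $g^j$ to the current iterate $x^j$, which gives the affine function $f(x^j)+\langle g^j,\cdot-x^j\rangle$. This function need not lie below $f$, and in the dual application it is not a Lagrangian. Thus an induction with two correction sequences has to be followed by a further error analysis for each theorem.

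Related methods have been studied with inexact gradients. D'Aspremont [3] carries a uniform gradient error through Nesterov's induction, using the same affine functions. Devolder, Glineur and Nesterov [4] work with true lower models and allow gradients at shifted points. Their treatment of this case enlarges the Lipschitz constant and gives the $j$th error a weight of order $j^2$, whereas the bound in [7] has weights of order $j$. Necoara and Nedelcu [8] apply that framework to dual decomposition. Cohen, Diakonikolas and Orecchia [2] obtain weights of order $j$ for a method without a separate gradient step, by tracking an upper bound and a noise-corrected lower bound on the optimal value. None of these methods contains the $1$-norm term of the DNA-EC.

Our proof builds no lower model at the iterates. It rests on two observations. First, the outdated gradient and the $1$-norm term together form a positively homogeneous upper bound for the true directional derivative. This bound can replace the derivative without any correction term. Second, $g^j$ can be attached to an *arbitrary* feasible point $v^j$ at no additional cost. Taking $v^j$ to be a minimizer gives the first theorem at once. Taking it to be the outdated multiplier produces the Lagrangian needed for the second.

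For exact gradients, the three inequalities that we add are classical. They underlie [10], and the telescoping arrangement is that of Tseng [11] and of Allen-Zhu and Orecchia [1]. The third is the "be the leader" step of online learning, used for acceleration in [6, 12]. Optimizing over $v^j$ gives the Fenchel conjugate of $f$ at $g^j$, which connects our lemma with [5, 12]. The passage from a Lagrangian bound to a feasibility bound follows [9]. Our contribution is to combine these ideas with the two observations above, so that a single error estimate serves both theorems.

**Contents.** Section 2 recalls the DNA-EC and proves its convergence theorem from first principles. Section 3 deduces the estimates for the DPCA-EC. It quotes only the standard gradient formula and Lipschitz constant of a smoothed dual function, which are needed to define that algorithm.

## 2 Nesterov's scheme with event-triggered communication

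### 2.1 Setting and algorithm

Let $\|\cdot\|$ be the Euclidean norm. We consider
$$\min_{x\in Q}f(x),\qquad Q=Q_1\times\dots\times Q_s,\tag{1}$$
where agent $l$ controls the block $x_l\in Q_l\subset\mathbb R^{m_l}$. The following assumptions are all made in [7, Section 2].

**Assumptions 2.1.1**

1. *The sets $Q_l$ are nonempty, compact and convex. The function $f$ is convex and differentiable on $Q$, and $\nabla f$ is Lipschitz continuous with constant $L>0$.*
2. *The prox-function $d(x)=\sum_l d_l(x_l)$ is continuous and strongly convex on $Q$ with parameter $\sigma>0$. Its minimizer $x^0$ is the starting point, and $d(x^0)=0$.*
3. *The partial gradient $\nabla_l f(x)$ depends only on $x_l$ and on the blocks $x_i$ with $i\in N(l)$, the set of neighbors of agent $l$.*

We write
$$\eta_l=|N(l)|,\qquad \eta=\max_l\eta_l,\qquad C=\max_{x,y\in Q}\|x-y\|_1,$$
$$\alpha_k=\frac{k+1}{2},\qquad A_k=\sum_{j=0}^k\alpha_j=\frac{(k+1)(k+2)}{4}.$$
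Let $\Delta_k\ge0$ be the threshold in iteration $k$. Agent $l$ holds a vector $x^{l,k}\in Q$ that contains its own current block and the last received copies of its neighbors' blocks. Initially these copies are exact.

**Algorithm 2.1.2 (DNA-EC [7])** *In iteration $k\ge0$, each agent $l$ performs the following steps.*

1. *Evaluate* $g_l^k=\nabla_l f(x^{l,k})$.
2. *Compute* $\displaystyle y_l^k=\operatorname*{arg\,min}_{y_l\in Q_l}\Big\{\langle g_l^k,y_l-x_l^k\rangle+L\Delta_k\eta_l\|y_l-x_l^k\|_1+\frac L2\|y_l-x_l^k\|^2\Big\}$.
3. *Compute* $\displaystyle z_l^k=\operatorname*{arg\,min}_{z_l\in Q_l}\Big\{\frac L\sigma d_l(z_l)+\sum_{j=0}^k\alpha_j\langle g_l^j,z_l\rangle\Big\}$.
4. *Put* $x_l^{k+1}=(A_ky_l^k+\alpha_{k+1}z_l^k)/A_{k+1}$.
5. *Send $x_l^{k+1}$ to each neighbor whose copy differs from it by more than $\Delta_{k+1}$ in the $1$-norm.*

Step 5 guarantees
$$x_l^{l,k}=x_l^k,\qquad \|x_i^{l,k}-x_i^k\|_1\le\Delta_k\quad\text{for } i\in N(l).\tag{2}$$

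We use two elementary facts. Integrating $\nabla f$ along a segment gives
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2\qquad(x,y\in Q).\tag{3}$$
If $h$ is strongly convex on $Q$ with parameter $L$ and has minimizer $z$, then
$$h(z)+\frac L2\|u-z\|^2\le h(u)\qquad(u\in Q).\tag{4}$$
Indeed, $h(z)\le h(z+t(u-z))\le(1-t)h(z)+th(u)-\frac L2t(1-t)\|u-z\|^2$ for $t\in(0,1)$. Rearrange, divide by $t$ and let $t\to0$.

### 2.2 Convergence of the DNA-EC

The proof uses only functions that already occur in steps 2 and 3:
$$p_j(w)=\langle g^j,w\rangle+L\Delta_j\sum_{l=1}^s\eta_l\|w_l\|_1,\qquad h_j(z)=\frac L\sigma d(z)+\sum_{i=0}^j\alpha_i\langle g^i,z\rangle .$$
Since $Q$ is a product, $y^j$ minimizes $p_j(y-x^j)+\frac L2\|y-x^j\|^2$ over $Q$, and $z^j$ minimizes $h_j$ over $Q$. Note that $p_j(\tau w)=\tau p_j(w)$ for $\tau\ge0$. The first lemma contains all we need to know about the communication.

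**Lemma 2.2.1** *Let $e_j=L\eta C\Delta_j$. Under Assumptions 2.1.1, every difference $w$ of two points of $Q$ satisfies*
$$\langle\nabla f(x^j),w\rangle\le p_j(w)\le\langle g^j,w\rangle+e_j.\tag{5}$$

*Proof* Fix $l$. Let $\tilde x\in Q$ agree with $x^{l,j}$ on the blocks in $N(l)\cup\{l\}$ and with $x^j$ on the others. Then $g_l^j=\nabla_lf(\tilde x)$, and (2) gives $\|\tilde x-x^j\|\le\eta_l\Delta_j$. Hence
$$\langle\nabla_lf(x^j)-g_l^j,w_l\rangle\le L\eta_l\Delta_j\|w_l\|_1.$$
Summing over $l$ gives the left inequality. The right one follows from $\|w\|_1\le C$. □

**Lemma 2.2.2** *Under Assumptions 2.1.1, for all $k\ge0$ and all points $u,v^0,\dots,v^k\in Q$,*
$$A_kf(y^k)\le\frac L\sigma d(u)+\sum_{j=0}^k\alpha_j\Big(f(v^j)+\langle g^j,u-v^j\rangle+2e_j\Big).\tag{6}$$

*Proof* Put $A_{-1}=0$, $y^{-1}=z^{-1}=x^0$ and $h_{-1}=\frac L\sigma d$. Fix $j\in\{0,\dots,k\}$, and let $\tau=\alpha_j/A_j\in(0,1]$ and $w=z^j-z^{j-1}$. We have $x^j=(1-\tau)y^{j-1}+\tau z^{j-1}$, so for every $v\in Q$
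$$T(v):=x^j+\tau(v-z^{j-1})=(1-\tau)y^{j-1}+\tau v\in Q.\tag{7}$$

By (3) and (5), the function $y\mapsto f(x^j)+p_j(y-x^j)+\frac L2\|y-x^j\|^2$ lies above $f$ on $Q$. Its value at its minimizer $y^j$ is at most its value at $T(z^j)=x^j+\tau w$. Since $A_j\tau^2=\frac{j+1}{j+2}<1$, we get
$$A_jf(y^j)\le A_jf(x^j)+\alpha_jp_j(w)+\frac L2\|w\|^2.\tag{8}$$

Convexity and (5) give $f(x^j)\le f(T(v^j))+\tau p_j(z^{j-1}-v^j)$. Applying convexity to the combination in (7), we get
$$A_jf(x^j)\le A_{j-1}f(y^{j-1})+\alpha_jf(v^j)+\alpha_jp_j(z^{j-1}-v^j).\tag{9}$$

Finally, (4) for the function $h_{j-1}=h_j-\alpha_j\langle g^j,\cdot\rangle$ reads
$$\frac L2\|w\|^2\le h_j(z^j)-h_{j-1}(z^{j-1})-\alpha_j\langle g^j,z^j\rangle.\tag{10}$$

Add (8), (9) and (10). By (5), $p_j(w)+p_j(z^{j-1}-v^j)\le\langle g^j,z^j-v^j\rangle+2e_j$, and so
$$A_jf(y^j)-A_{j-1}f(y^{j-1})\le h_j(z^j)-h_{j-1}(z^{j-1})+\alpha_j\big(f(v^j)-\langle g^j,v^j\rangle+2e_j\big).$$
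Sum over $j=0,\dots,k$, and use $h_{-1}(z^{-1})=0$ and $h_k(z^k)\le h_k(u)$. □

**Theorem 2.2.3** *Let Assumptions 2.1.1 hold and let $x^*$ solve (1). For arbitrary thresholds $\Delta_j\ge0$ and all $k\ge0$, the DNA-EC satisfies*
$$f(y^k)-f(x^*)\le\frac{4L}{(k+1)(k+2)}\Big(\frac{d(x^*)}\sigma+\eta C\sum_{j=0}^k(j+1)\Delta_j\Big).\tag{11}$$
*In particular, if $\Delta_j\le\beta\delta^j$ with $\beta\ge0$ and $\delta\in(0,1)$, then*
$$f(y^k)-f(x^*)\le\frac{4\sigma\eta\beta LC(1-\delta)^{-2}+4Ld(x^*)}{\sigma(k+1)(k+2)}.\tag{12}$$

*Proof* Take $u=v^0=\dots=v^k=x^*$ in (6) and divide by $A_k$. For (12), use $\sum_{j\ge0}(j+1)\delta^j=(1-\delta)^{-2}$. □

**Remark 2.2.4** Theorem 2.2.8 of [7] is (12) with the first 4 replaced by 6 and with a strict inequality sign. The factor $(1-\delta)^{-2}$ is written $g'(\delta)$ there. If $\eta\beta C>0$, that statement is immediate from (12).

In the degenerate case $\eta\beta C=0$, strictness also holds whenever $d(x^*)>0$:

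- If $x^0$ is optimal, then (12) with $x^0$ in place of $x^*$ shows that the left-hand side is zero.
- If $x^0$ is not optimal, it does not solve step 2 for $j=0$, because $g^0=\nabla f(x^0)$ and $e_0=0$. Then (8) is strict for $j=0$. For $w=0$ the point $T(z^0)=x^0$ is not the minimizer, and for $w\ne0$ we have $A_0\tau^2\|w\|^2<\|w\|^2$.

If $\eta\beta C=d(x^*)=0$, both sides vanish, so the sign in [7] has to be read as $\le$.

## 3 Application to the proximal center algorithm

### 3.1 Setting and algorithm

Let $X=X_1\times\dots\times X_n$ be a product of nonempty compact convex sets. Let $\Phi(\xi)=\sum_i\Phi_i(\xi_i)$, where each $\Phi_i$ is continuous and convex. For matrices $G_i,H_i$, not all zero, consider
$$\min_{\xi\in X}\Big\{\Phi(\xi):\ \sum_{i=1}^nG_i\xi_i=b_G,\ \ \sum_{i=1}^nH_i\xi_i\le b_H\Big\}.\tag{13}$$
The letter $x$ now denotes a multiplier in the cone $K=\mathbb R^{m_G}\times\mathbb R_+^{m_H}$. Define the residual
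$$r(\xi)=\Big(\sum_iG_i\xi_i-b_G,\ \sum_iH_i\xi_i-b_H\Big),$$
and let $r^+(\xi)$ be its projection onto $K$. Thus $\|r^+(\xi)\|$ is the constraint violation.

Choose continuous prox-functions $d_{X_i}$ that are strongly convex with parameters $\sigma_{X_i}>0$ and, as usual, nonnegative. Choose positive constants $D_{X_i}\ge\max_{X_i}d_{X_i}$. For $c\ge0$ put
$$\mathcal L_c(\xi,x)=\Phi(\xi)+\langle r(\xi),x\rangle+c\sum_{i=1}^nd_{X_i}(\xi_i),\qquad f_c(x)=\min_{\xi\in X}\mathcal L_c(\xi,x).$$
For $c>0$ the minimizer $\xi(x)$ is unique. By [10, Theorem 1], applied to each $i$ (see also [9]), $f_c$ is concave and differentiable. Its gradient and a Lipschitz constant for that gradient are
$$\nabla f_c(x)=r(\xi(x)),\qquad L_c=\sum_{i=1}^n\frac{\|G_i\|^2+\|H_i\|^2}{c\,\sigma_{X_i}}.\tag{14}$$

We use the setting of Assumptions 2.1.1 with
$$f=-f_c,\qquad L=L_c,\qquad Q=[-R,R]^{m_G}\times[0,R]^{m_H}.$$
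As in [7, Assumption 3.3.1], all gradients are evaluated at one vector $\bar x^k\in Q$ of last transmitted blocks, with $\bar x^0=x^0$.

**Algorithm 3.1.1 (DPCA-EC [7])** *Iteration $k\ge0$ consists of the following steps.*

1. *Compute $\xi^{k+1}=\xi(\bar x^k)$, which splits into $n$ independent problems, and put $g^k=-r(\xi^{k+1})=\nabla f(\bar x^k)$.*
2. *Perform steps 2–4 of Algorithm 2.1.2 with $\eta_l+1$ in place of $\eta_l$.*
3. *For each $l$, transmit $\bar x_l^{k+1}=x_l^{k+1}$ if $\|\bar x_l^k-x_l^{k+1}\|_1>\Delta_{k+1}$. Otherwise keep $\bar x_l^{k+1}=\bar x_l^k$.*

An agent's own block may now be outdated as well. In the proof of Lemma 2.2.1, with $\bar x^j$ in place of $x^{l,j}$, we therefore have $\|\tilde x-x^j\|\le(\eta_l+1)\Delta_j$. This matches the new weights in $p_j$. Hence (5), and with it (6), holds with $e_j=L_c(\eta+1)C\Delta_j$.

### 3.2 Convergence of the DPCA-EC

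**Theorem 3.2.1** *In the setting of subsection 3.1, suppose that $f_0$ has a maximizer $x^*$ over $K$ with $\|x^*\|<R$. Let $D\ge\max_Qd$, and let $\Delta_j\le\beta\delta^j$ with $\beta\ge0$ and $\delta\in(0,1)$. Given $\epsilon>0$, take $c=\epsilon/(2\sum_iD_{X_i})$ and any $k\ge0$ with*
$$(k+1)(k+2)\ge\frac{8L_c}\epsilon\Big(\frac D\sigma+\frac{(\eta+1)\beta C}{(1-\delta)^2}\Big).\tag{15}$$
*Then the iterate $y^k$ and the average $\hat\xi=A_k^{-1}\sum_{j=0}^k\alpha_j\xi^{j+1}$ of the DPCA-EC satisfy*
$$-\frac{\|x^*\|}{R-\|x^*\|}\,\epsilon\le\Phi(\hat\xi)-f_0(y^k)\le\epsilon,\qquad\|r^+(\hat\xi)\|\le\frac\epsilon{R-\|x^*\|}.\tag{16}$$

*Proof* Take $v^j=\bar x^j$ in (6). Since $\mathcal L_c$ is affine in the multiplier,
$$f(\bar x^j)+\langle g^j,u-\bar x^j\rangle=-\mathcal L_c(\xi^{j+1},u)\le-\mathcal L_0(\xi^{j+1},u).$$
By (15), the remaining terms on the right of (6) add up to at most $A_k\epsilon/2$. Divide by $A_k$ and use the convexity of $\mathcal L_0(\cdot,u)$. The choice of $c$ gives $f_c\le f_0+\epsilon/2$, so
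$$\Phi(\hat\xi)+\langle r(\hat\xi),u\rangle\le f_c(y^k)+\frac\epsilon2\le f_0(y^k)+\epsilon\qquad(u\in Q).\tag{17}$$

Let $\nu=\|r^+(\hat\xi)\|$. In (17) choose $u=R\,r^+(\hat\xi)/\nu\in Q$, or $u=0$ if $\nu=0$. Then $\langle r(\hat\xi),u\rangle=R\nu$. On the other hand, $y^k,x^*\in K$ gives
$$f_0(y^k)\le f_0(x^*)\le\Phi(\hat\xi)+\langle r(\hat\xi),x^*\rangle\le\Phi(\hat\xi)+\|x^*\|\nu .$$
Together,
$$-\|x^*\|\nu\le\Phi(\hat\xi)-f_0(y^k)\le\epsilon-R\nu .$$
Comparing the outer terms gives the bound on $\nu$, and the other two bounds follow. □

**Remark 3.2.2** Theorem 3.3.7 of [7] asserts (16) for
$$k+1=\Big\lceil2\sqrt{L_cE/\epsilon}\,\Big\rceil,\qquad E=\frac{2D}\sigma+\frac{4(\eta+1)\beta C}{(1-\delta)^2}.$$
This $k$ satisfies (15), and it still does when the 4 in $E$ is replaced by 2. Since $L_c$ is proportional to $1/\epsilon$, the number of iterations is $O(1/\epsilon)$.

## 4 Conclusions

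Both convergence theorems of [7] follow from inequality (6), for the same algorithms and with smaller communication terms. The sum of (8), (9) and (10) replaces the induction of [7, Lemma 2.2.7], including its separate initial case and its correction sequences $\rho_k$ and $E_k$. The substitution $v^j=x^*$ replaces the two error estimates in the proof of [7, Theorem 2.2.8]. The substitution $v^j=\bar x^j$ replaces the change of base points in [7, Lemma 3.3.5] and leads directly to the gap bound (17).
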